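\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{u^\dagger}
\newcommand{\NN}{\mathcal{N}}

\title{When the path replaces the cone condition: a local regularisation theory for the linearised Bregman iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benning, Betcke, Ehrhardt and Sch\"onlieb asked whether, and in what sense, the early-stopped linearised Bregman iteration regularises non-linear inverse problems. We give a local answer that does not assume the tangential cone condition. Suppose that the forward operator has a Lipschitz derivative, that the solution obeys a stability estimate of the kind used for variational regularisation, and that one explicit integral over scales is small. Then the iteration with the discrepancy principle attains the rate of that stability estimate. For variational source conditions in Hilbert spaces, with growth exponent $q$ and rate $\varphi$, and for a large regularisation weight, we determine the threshold up to constants that depend only on $q$. The decisive quantity is $\sup\varphi(t)^2/t$ for $q<1$ and $\int\varphi(t)^2t^{-2}\,dt$ for $q=1$, while no smallness condition on $\varphi$ suffices for $q>1$. Beyond the threshold there are problems on which every stopping rule fails. We apply the theory to Calder\'on's problem for conductivities with small, rapidly decaying coefficients, and to autoconvolution for functions that are close to a constant in total variation.
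\end{abstract}

\section{Introduction}
Gradient methods with early stopping are a standard way of solving a non-linear ill-posed equation $F(u)=f$ from noisy data. Since the work of Hanke, Neubauer and Scherzer \cite{HNS}, their analysis has mostly rested on the tangential cone condition
\begin{equation}\label{eq:tcc}
\|F(v)-F(u)-F'(u)(v-u)\|\le c\,\|F(v)-F(u)\|,\qquad c<1,
\end{equation}
on a neighbourhood of the solution $\ud$, or on relatives of it \cite{Kin17}. The condition does not follow from smoothness. It is false for autoconvolution, and for impedance tomography it has been verified only under additional restrictions \cite{Kin22}.

Variational regularisation with a convex penalty $P$ does not need \eqref{eq:tcc}. At noise level $\delta$, an error of order $\varphi(\delta)$ follows from a conditional stability estimate \cite{CY} or from a variational source condition \cite{HKPS,GHS,HM},
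\begin{equation}\label{eq:vsc}
\|u-\ud\|^q\le P(u)-P(\ud)+\varphi\big(\|F(u)-f\|\big)^q .
\end{equation}
These results, however, concern global minimisers of non-convex functionals.

The linearised Bregman iteration \cite{YOGD} uses the penalty only to select the path along which the data fidelity decreases. Benning, Betcke, Ehrhardt and Sch\"onlieb \cite{BBES} proved convergence to critical points for a class of non-convex energies in finite dimensions. They observed that the coarse-to-fine path can lead to much better solutions than gradient descent, and they asked whether, and in what sense, the iteration is a regularisation method.

Under cone-type conditions, this question is treated in \cite{BB,KSS,JW}. For linear operators, rates are known under source conditions \cite{BRH} and variational source conditions \cite{Jin}. The closest results we know that avoid \eqref{eq:tcc} are of three kinds. Neubauer \cite{Neu} treats quadratic penalties in a Hilbert scale to which the derivative of $F$ is tied by norm estimates. De Hoop, Qiu and Scherzer assume H\"older stability on a whole Bregman ball \cite{HQS12}, or project onto sets on which stability is known \cite{HQS15}. Finally, one can change the method by adding an explicit damping or penalty term \cite{Bak,Sch}.

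In this paper we analyse the unmodified iteration with a general convex regulariser. Our first contribution, Theorem \ref{thm:main}, converts a stability estimate for the variational problem into an error estimate of the same order for the iteration. It requires an $L$-Lipschitz derivative and the smallness of an integral over the scales below a bound $\rho$ for the initial residual. The proof shows that the iterates remain in a thin set on which \eqref{eq:tcc} holds with $v=\ud$, although it may fail in every neighbourhood of $\ud$.

Our second contribution, Theorem \ref{thm:sharp}, decides which of the conditions \eqref{eq:vsc} are sufficient, in Hilbert spaces and for a large regularisation weight. The answer is governed by
\begin{equation}\label{eq:kappa}
\kappa_q:=\begin{cases}
L\sup_{0<t\le\rho}\varphi(t)^2/t & 0<q<1,\\[2pt]
L\int_0^\rho\varphi(t)^2\,t^{-2}\,dt & q=1,\\[2pt]
\infty & q>1 .
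\end{cases}
\end{equation}
If $\kappa_q$ is small, the iteration attains the rate $\varphi(\delta)$ on every problem with these parameters. If $\kappa_q$ is large, there is such a problem with a unique solution from which the iterates stay away, even for exact data. For $q=1$ and linear $\varphi$, the number $\kappa_1$ has the form familiar from the Newton--Kantorovich theorem.

The paper is organised as follows. Section \ref{sec:motivation} shows the mechanism in two dimensions, and Section \ref{sec:setting} introduces the iteration and our assumptions. The regularisation result is proved in Section \ref{sec:main} and the classification in Section \ref{sec:sharp}. Section \ref{sec:apps} contains applications, and Section \ref{sec:conclusions} concludes. Standard facts are collected in the appendix.

\section{Motivation}\label{sec:motivation}
For $\epsilon>0$ we define
\[
G(y):=\epsilon\int_0^y s^3e^{-s^2}\sin^2(1/s)\,ds .
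\]
This function is even, bounded and of class $C^2$, and it is strictly increasing on $[0,\infty)$. We always take $\epsilon$ so small that $|G''|\le1$. The critical points $1/(m\pi)$, $m\in\mathbb N$, act as traps.

\begin{lemma}[Trapping]\label{lem:trap}
Let $\tau>0$ with $\tau\sup G\le1$, and let $y^{k+1}\ge y^k-\tau|G(y^k)G'(y^k)|$ for all $k$. If $y^{l}>0$ for some $l$, then $\inf_{k\ge l}y^k>0$.
\end{lemma}
\begin{proof}
Choose $s=1/(m\pi)\le y^l$. For $y\ge s$ we have $|G'(y)|\le y-s$, so $y^k\ge s$ implies $y^{k+1}\ge s$.
\end{proof}

Consider $F(x,y)=(xe^{-y},G(y))$ with $\sup G\le1$. The only solution of $F=0$ is the origin. Gradient descent on $\frac12\|F\|^2$ with stepsize $\tau\le1$ satisfies
\[
y^{k+1}=y^k+\tau(x^k)^2e^{-2y^k}-\tau G(y^k)G'(y^k).
\]
Started at $(a,0)$ with $a\ne0$, it gives $y^1>0$. By Lemma \ref{lem:trap} it does not converge to the solution, however small $a$ is.

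The linearised Bregman iteration with the regulariser $\alpha|y|$ collects the same forces in a dual variable, and keeps $y=0$ until their sum exceeds $\alpha$. Until then we have $x^k=(1-\tau)^ka$, and the sum is at most $\sum_k(1-\tau)^{2k}a^2\le a^2/\tau$. Hence the iteration converges to the solution whenever $a^2\le\alpha\tau$.

The non-linearity thus causes a drift of the dual variable, and a non-smooth regulariser can absorb a limited amount of it. In an ill-posed problem there are infinitely many scales, and fine scales take a long time to resolve. Our task is to add up the drift over all of them.

\section{Linearised Bregman iteration for non-linear inverse problems}\label{sec:setting}
Let $X$ be a real Banach space, $Y$ a real Hilbert space and $B\subset X$ a closed ball centred at $\ud$. We assume that $F$ is Fr\'echet differentiable on $B$, with
\begin{equation}\label{eq:smooth}
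\|F'(u)\|\le M,\qquad\|F'(u)-F'(v)\|\le L\|u-v\|\qquad\text{for all }u,v\in B .
\end{equation}
We put $f:=F(\ud)$, and we are given data with $\|f^\delta-f\|\le\delta$. Let $J:X\to\R\cup\{\infty\}$ be lower semi-continuous and $1/\tau$-strongly convex, with $J(\ud)<\infty$.

\begin{algorithm}[Linearised Bregman iteration with the discrepancy principle]\label{alg}
Fix $\eta\ge6$ and $p^0=0$. For $k=0,1,\dots$ compute
\[
u^k=\argmin_{u\in X}\{J(u)-\langle p^k,u\rangle\},\qquad r^k=F(u^k)-f^\delta,\qquad p^{k+1}=p^k-F'(u^k)^*r^k .
\]
The stopping index $k_*$ is the first $k$ with $\|r^k\|\le\eta\delta$, and $k_*=\infty$ if there is none.
\end{algorithm}

If $X$ is a Hilbert space, $u^0$ minimises a proper, convex and lower semi-continuous function $R$, and
\begin{equation}\label{eq:J}
J=\tfrac1{2\tau}\|\cdot-u^0\|^2+R ,
\end{equation}
then $u^k=(I+\tau\partial R)^{-1}(u^0+\tau p^k)$. This is the specialised iteration of \cite{BBES}, with constant stepsize $\tau$, for the energy $\frac12\|F(u)-f^\delta\|^2$.

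We call $\varphi:(0,\infty)\to(0,\infty)$ a \emph{modulus} if $\varphi(t)$ is non-decreasing and $\varphi(t)/t$ is non-increasing. Moduli are continuous, and every positive, non-decreasing, concave function is one. A \emph{rate} is a modulus with $\varphi(0):=\lim_{t\to0}\varphi(t)=0$.

\begin{definition}[Stability]\label{def:stable}
Let $\varphi$ be a rate, $\psi$ a modulus and $\rho>0$. We call $\ud$ \emph{$(\varphi,\psi)$-stable up to $\rho$} if, for all $t\in(0,\rho]$ and $u\in B$,
\[
\|F(u)-f\|\le t\ \text{ and }\ J(u)\le J(\ud)+\psi(t)
\]
together imply
\[
\|u-\ud\|\le\varphi(t)\ \text{ and }\ J(u)\ge J(\ud)-\psi(t).
\]
The associated \emph{drift number} is
\[
\NN:=L\sup_{0<t\le\rho}\ \frac{\varphi(t)}{\psi(t)}\int_t^{2\rho}\frac{\varphi(s)\psi(s)}{s^2}\,ds .
\]
\end{definition}

Restricting the integral to $[t,2t]$ shows that
\begin{equation}\label{eq:sqrt}
L\varphi(t)^2\le2\NN t\qquad\text{for }0<t\le\rho .
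\end{equation}

\begin{remark}
Stability is a property of the variational problem. It implies that any minimiser of $J$ over $\{u\in B:\|F(u)-f^\delta\|\le\delta\}$ has error at most $\varphi(2\delta)$, for $\delta\le\rho/2$. If $J\ge0$ and $\psi\equiv J(\ud)>0$, it is conditional stability on the set $\{J\le2J(\ud)\}$. Variational source conditions correspond to multiples of $\varphi^q$ in the role of $\psi$.
\end{remark}

\section{A regularisation result for Algorithm \ref{alg}}\label{sec:main}
Throughout this section we assume \eqref{eq:smooth}, that $\ud$ is $(\varphi,\psi)$-stable up to $\rho$, that $B$ contains $u^0$ and has radius at least $220\varphi(\rho)$, and that
\begin{equation}\label{eq:standing}
\NN\le10^{-7},\qquad\|F(u^0)-f\|+\delta\le\rho,\qquad\tau(M^2+L\rho)\le\tfrac14 .
\end{equation}
We have not tried to optimise the constants. We write $A:=F'(\ud)$ and
\[
\Delta(h):=J(\ud+h)-J(\ud),\qquad\mathcal D(p):=\sup_{h\in X}\{\langle p,h\rangle-\Delta(h)\}.
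\]
Along the iteration we use $h^k:=u^k-\ud$, $t_k:=\|r^k\|$ and $D_k:=\mathcal D(p^k)$. Thus $D_k$ is the Bregman distance between $\ud$ and $u^k$.

For linear operators, the dual variable stays in the range of $A^*$, and one can compare it with a fixed source element \cite{BRH,Jin}. Here it drifts out of that range. We therefore construct approximate source elements that follow the drift along a short path.

\begin{lemma}[Linearised stability]\label{lem:linear}
Let $t\in(0,\rho]$, and put $\beta:=\psi(t)/\varphi(t)$ and $\gamma:=\psi(t)/t$. Then
\begin{equation}\label{eq:linear}
\beta\|h\|\le\Delta(h)+2\psi(t)+4\gamma\|Ah\|\qquad\text{for all }h\in X .
\end{equation}
\end{lemma}
\begin{proof}
The set $S:=\{h:\Delta(h)\le\psi(t),\ \|Ah\|\le t/2\}$ is convex and contains $0$. If $h\in S$ and $\|h\|\le2\varphi(t)$, then \eqref{eq:taylor} and \eqref{eq:sqrt} give
\[
\|F(\ud+h)-f\|\le t/2+2L\varphi(t)^2\le t .
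\]
Stability then yields $\|h\|\le\varphi(t)$ and $\Delta(h)\ge-\psi(t)$. By convexity, $S$ has no element of larger norm, so these two bounds hold on all of $S$.

Now let $\Delta(h)<\infty$, and put $m:=\max\{1,2\|Ah\|/t\}$ and $\lambda:=\max\{m,\Delta(h)/\psi(t)\}$. Since $\Delta(h/\lambda)\le\Delta(h)/\lambda$, we have $h/\lambda\in S$. Hence $\beta\|h\|\le\lambda\psi(t)$ and $\Delta(h)\ge-\lambda\psi(t)$. For either value of the maximum that defines $\lambda$, it follows that $\lambda\psi(t)\le\Delta(h)+2m\psi(t)$. This proves \eqref{eq:linear}.
\end{proof}

\begin{lemma}[Moving source elements]\label{lem:source}
Let $t,\beta,\gamma$ be as in Lemma \ref{lem:linear}. Let $z^0=0,z^1,\dots,z^k\in X^*$ satisfy $\sum_{j<k}\|z^{j+1}-z^j\|\le\beta/8$. Then there are $a^0,\dots,a^k\in Y$ with
\[
\|a^j\|\le4\gamma,\qquad\mathcal D(A^*a^j+z^j)\le2\psi(t),\qquad\sum_{j<k}\|a^{j+1}-a^j\|\le\gamma .
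\]
\end{lemma}
\begin{proof}
Let $\zeta\in X^*$ with $\|\zeta\|\le\beta$. By \eqref{eq:linear},
\[
\inf_h\{\Delta(h)-\langle\zeta,h\rangle+4\gamma\|Ah\|\}\ge-2\psi(t).
\]
The duality formula \eqref{eq:duality} provides $a(\zeta)\in Y$ with $\|a(\zeta)\|\le4\gamma$ and $\mathcal D(A^*a(\zeta)+\zeta)\le2\psi(t)$.

Write $z^{j+1}-z^j=\theta_j\zeta_j$ with $\|\zeta_j\|\le\beta$, $\theta_j\ge0$ and $\sum_j\theta_j\le1/8$, and define
\[
a^j:=\Big(1-\sum_{i<j}\theta_i\Big)a(0)+\sum_{i<j}\theta_i\,a(\zeta_i).
\]
The first two claims follow from the convexity of the norm and of $\mathcal D$. The third follows from $\|a^{j+1}-a^j\|\le8\gamma\theta_j$.
\end{proof}

We set $C_0:=110$ and call an index $j$ \emph{regular} if $u^j\in B$, $0<t_j\le\rho$ and
\begin{equation}\label{eq:regular}
\|h^j\|\le C_0\varphi(t_j),\qquad|\Delta(h^j)|\le C_0\psi(t_j),\qquad(j+1)\,t_j^2\le C_0\psi(t_j).
\end{equation}
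The next three lemmas prepare an induction over regular indices.

\begin{lemma}[Decrease properties]\label{lem:step}
If $j<k_*$ is regular, then $u^{j+1}\in B$ and
\[
\|h^{j+1}\|\le\tfrac32\|h^j\|,\qquad\tfrac34t_j\le t_{j+1}\le t_j,\qquad D_{j+1}\le D_j-\tfrac12t_j^2 .
\]
\end{lemma}
\begin{proof}
Since $\delta<t_j/6$ and $t_j\le M\|h^j\|+\delta$, we have $t_j\le\frac65M\|h^j\|$. By \eqref{eq:strong}, the step $d:=u^{j+1}-u^j$ satisfies
\[
\|d\|\le\tau Mt_j\le\tfrac12\|h^j\|,\qquad\langle r^j,F'(u^j)d\rangle\le-\|d\|^2/\tau .
\]
This proves the first claim, $u^{j+1}\in B$, and $t_{j+1}\ge t_j-M\|d\|\ge\frac34t_j$. Expanding the square and using \eqref{eq:taylor}, we also obtain
\[
t_{j+1}^2\le t_j^2+2\langle r^j,F'(u^j)d\rangle+(Lt_j+M^2)\|d\|^2\le t_j^2 .
\]
Regularity and \eqref{eq:sqrt} give $\frac L2\|h^j\|^2\le C_0^2\NN t_j\le t_j/12$. Hence $\|F'(u^j)h^j-r^j\|\le t_j/4$, and \eqref{eq:descent} yields
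\[
D_{j+1}\le D_j-\langle r^j,F'(u^j)h^j\rangle+\tfrac\tau2M^2t_j^2\le D_j-\tfrac34t_j^2+\tfrac18t_j^2 .\qedhere
\]
\end{proof}

We split the dual variable as $p^k=A^*w^k+z^k$, where
\[
w^k:=-\sum_{j<k}r^j,\qquad z^k:=-\sum_{j<k}\big(F'(u^j)-A\big)^*r^j .
\]

\begin{lemma}[A bound for the drift]\label{lem:drift}
Let $k$ be an integer with $1\le k\le k_*$, and suppose that all $j<k$ are regular. Put $t:=t_k$, and let $\beta,\gamma$ be as in Lemma \ref{lem:linear}. Then $\delta\le t/4$ and
\[
\sum_{j<k}\|z^{j+1}-z^j\|\le\frac\beta8,\qquad\sum_{j<k}\|r^j-Ah^j\|\le\gamma+\frac{kt}4 .
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:step} gives $0<t\le t_j\le\rho$ for $j<k$, and $t\ge\frac34t_{k-1}\ge4\delta$. The function $\psi(s)/s^2$ is non-increasing. By the last bound in \eqref{eq:regular}, at most $C_0\psi(s)/s^2$ indices $j<k$ therefore satisfy $t_j\ge s$. Since $t_j\varphi(t_j)\le\int_{t_j}^{2t_j}\varphi(s)\,ds$, we obtain
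\begin{align*}
L\sum_{j<k}t_j\varphi(t_j)&\le L\int_t^{2\rho}\varphi(s)\,\#\{j<k:t_j\ge s/2\}\,ds\\
&\le4C_0L\int_t^{2\rho}\frac{\varphi(s)\psi(s)}{s^2}\,ds\le4C_0\NN\beta .
\end{align*}
We have $\|z^{j+1}-z^j\|\le LC_0\varphi(t_j)t_j$, so the first sum is at most $4C_0^2\NN\beta\le\beta/8$. For the second sum we use
\[
\|r^j-Ah^j\|\le\delta+\frac L2C_0^2\varphi(t_j)^2\le\delta+\frac L2C_0^2\,\frac{\varphi(t)}t\,t_j\varphi(t_j).
\]
Summation gives the bound $k\delta+2C_0^3\NN\gamma\le kt/4+\gamma$.
\end{proof}

\begin{lemma}[A bound for the dual variable]\label{lem:dual}
Under the assumptions of Lemma \ref{lem:drift}, we have $kt^2\le107\psi(t)$ and $\|w^k\|\le58\gamma$.
\end{lemma}
\begin{proof}
Take $a^0,\dots,a^k$ from Lemma \ref{lem:source}, and put $v^j:=w^j-a^j$. The function $\mathcal D$ is convex with $\nabla\mathcal D(p^j)=h^j$, so
\[
2\psi(t)\ge\mathcal D(A^*a^j+z^j)\ge D_j-\langle v^j,Ah^j\rangle .
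\]
Moreover, $\|Ah^j\|^2\le2\tau M^2D_j\le D_j$ by \eqref{eq:descent}. Together these give
\begin{equation}\label{eq:fejer}
\|v^j-Ah^j\|^2\le\|v^j\|^2+4\psi(t)-D_j .
\end{equation}
For $0\le j\le k$ define
\[
V_j:=\Big(\|v^j\|^2+\sum_{i<j}D_i+4(k-j)\psi(t)\Big)^{1/2}.
\]
Since $v^{j+1}=(v^j-Ah^j)-(r^j-Ah^j)-(a^{j+1}-a^j)$, the triangle inequality in $Y\times\R$ and \eqref{eq:fejer} imply
\[
V_{j+1}\le V_j+\|r^j-Ah^j\|+\|a^{j+1}-a^j\| .
\]
Put $x:=kt^2/\psi(t)=kt/\gamma$. Then $V_0\le\gamma(4+2\sqrt x)$, and Lemmas \ref{lem:source} and \ref{lem:drift} give
\[
V_k\le\gamma\,\big(6+2\sqrt x+x/4\big).
\]
On the other hand, Lemma \ref{lem:step} and $D_k\ge0$ give $D_i\ge\frac12(k-i)t^2$, so that $V_k\ge kt/2=\gamma x/2$. Comparing the two bounds yields $\sqrt x\le4+\sqrt{40}$. Therefore $x\le107$ and $V_k\le54\gamma$, and $\|w^k\|\le V_k+\|a^k\|\le58\gamma$.
\end{proof}

\begin{theorem}[Regularisation property]\label{thm:main}
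Let $F$ satisfy \eqref{eq:smooth} on a ball $B$ around $\ud$ that contains $u^0$ and has radius at least $220\varphi(\rho)$. Let $\ud$ be $(\varphi,\psi)$-stable up to $\rho$, and assume \eqref{eq:standing}. If $\delta>0$, then Algorithm \ref{alg} stops with $k_*\le110\,\psi(\delta)/\delta^2$, and
\[
\|u^{k_*}-\ud\|\le110\,\eta\,\varphi(\delta),\qquad|J(u^{k_*})-J(\ud)|\le110\,\eta\,\psi(\delta).
\]
If $\delta=0$, then $u^k\to\ud$.
\end{theorem}
\begin{proof}
Note that $J(u^0)\le J(\ud)$. If $k_*=0$ and $\delta>0$, the claims follow from stability with $t=\min\{\rho,(\eta+1)\delta\}$. If $k_*=0$ and $\delta=0$, stability gives $u^0=\ud$, and the iteration is stationary. So let $k_*\ge1$. We show by induction that every integer $k\le k_*$ is regular.

The number $\|F(u^0)-f\|$ lies in $[\frac56t_0,\frac76t_0]$ and is at most $\rho$. Stability gives $\|h^0\|\le\frac76\varphi(t_0)$ and $D_0=-\Delta(h^0)\le\frac76\psi(t_0)$. Consequently
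\begin{equation}\label{eq:base}
t_0^2\le\tfrac{36}{25}M^2\|h^0\|^2\le\tfrac{72}{25}\tau M^2D_0\le\psi(t_0),
\end{equation}
and $0$ is regular.

Let $1\le k\le k_*$, suppose that all $j<k$ are regular, and use the notation of Lemma \ref{lem:drift}. Lemma \ref{lem:step} gives $u^k\in B$ and the preliminary bound
\[
\|h^k\|\le\tfrac32C_0\varphi(t_{k-1})\le2C_0\varphi(t).
\]
With \eqref{eq:sqrt} this yields $\|Ah^k\|\le t+\delta+4C_0^2\NN t\le\frac32t$. Since $p^k\in\partial J(u^k)$, Lemmas \ref{lem:drift} and \ref{lem:dual} imply
\[
\Delta(h^k)\le\langle p^k,h^k\rangle=\langle w^k,Ah^k\rangle+\langle z^k,h^k\rangle\le87\psi(t)+\tfrac18\beta\|h^k\| .
\]
Lemma \ref{lem:linear} gives $\beta\|h^k\|\le\Delta(h^k)+8\psi(t)$. Combining these two inequalities, we obtain
\[
\|h^k\|\le109\varphi(t),\qquad-8\psi(t)\le\Delta(h^k)\le101\psi(t).
\]
Finally, \eqref{eq:base} and $t\le t_0$ imply $t^2\le\psi(t)$, so $(k+1)t^2\le108\psi(t)$ by Lemma \ref{lem:dual}. Thus $k$ is regular.

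If $\delta>0$, every $j<k_*$ has $t_j>\delta$, and hence $j+1\le C_0\psi(\delta)/\delta^2$. This bounds $k_*$. The error estimates follow from \eqref{eq:regular} and $t_{k_*}\le\eta\delta$. If $\delta=0$, then $k_*=\infty$ by Lemma \ref{lem:step}, and $t_k^2\le C_0\psi(\rho)/(k+1)$. Therefore $\|h^k\|\le C_0\varphi(t_k)\to0$.
\end{proof}

\begin{remark}
If $R$ is a squared Hilbert norm, the decrease of $D_k$ already keeps $R(u^k)$ bounded. For a seminorm such as the total variation, this argument is not available, because the Bregman distance of $R$ between $\ud$ and any point is at most $2R(\ud)$. The bound on $J(u^k)$ above comes from the dual variable instead.
\end{remark}

\section{Which source conditions are sufficient?}\label{sec:sharp}
We now classify the variational source conditions \eqref{eq:vsc}.

\begin{definition}[Problem type]
Let $q,L,\rho>0$, let $\varphi$ be a rate, and put $b:=220\cdot4^{1/q}\varphi(\rho)$. A \emph{problem of type $(q,\varphi,L,\rho)$} consists of Hilbert spaces $X$ and $Y$, a convex and lower semi-continuous $P:X\to\R\cup\{\infty\}$, a point $\ud\in\dom P$, an operator $F$ and a minimiser $u^0$ of $P$, such that, with $B$ the ball of radius $b$ around $\ud$:
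\begin{enumerate}
\item[(i)] $F$ satisfies \eqref{eq:smooth} with the given $L$ and some $M$;
\item[(ii)] $u^0\in B$ and $\|F(u^0)-f\|\le\rho/2$;
\item[(iii)] condition \eqref{eq:vsc} holds for all $u\in B$ with $\|F(u)-f\|\le\rho$.
\end{enumerate}
\end{definition}

\begin{theorem}[Classification]\label{thm:sharp}
For each $q>0$ there are constants $0<c_q<C_q<\infty$ with the following properties. Let $\varphi$ be a rate, $L,\rho>0$, and let $\kappa_q$ be as in \eqref{eq:kappa}. Consider Algorithm \ref{alg} with \eqref{eq:J} and $R=\alpha P$.
\begin{enumerate}
\item[(a)] Let $\kappa_q\le c_q$, which requires $q\le1$. For every problem of type $(q,\varphi,L,\rho)$, and whenever $\tau(M^2+L\rho)\le\frac14$, $\alpha\tau\ge2b^{2-q}$ and $0<\delta\le\rho/2$, the algorithm stops and
\[
\|u^{k_*}-\ud\|\le C\varphi(\delta),\qquad P(u^{k_*})-P(\ud)\le C\varphi(\delta)^q ,
\]
where $C$ depends only on $q$ and $\eta$. For exact data, $u^k\to\ud$.
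\item[(b)] Let $\kappa_q\ge C_q$. Then there is a finite-dimensional problem of type $(q,\varphi,L,\rho)$ in which $\ud$ is the only solution of $F(u)=f$, but for all $\alpha>0$ and $0<\tau\le1/(L\rho)$ the iterates for exact data satisfy
\[
\inf_k\|u^k-\ud\|>0\qquad\text{and}\qquad\inf_k\|F(u^k)-f\|>0 .
\]
For $q=1$ one can take $P=\|\cdot\|_1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
For $u=\ud+h\in B$ we have
\begin{equation}\label{eq:transfer}
\Delta(h)\ge\alpha\big(P(u)-P(\ud)\big)-\frac b\tau\|h\|\ge\alpha\big(P(u)-P(\ud)\big)-\frac\alpha2\|h\|^q .
\end{equation}
If $\|F(u)-f\|\le t\le\rho$, then \eqref{eq:vsc} gives $\Delta(h)\ge\frac\alpha2\|h\|^q-\alpha\varphi(t)^q$. Hence $\ud$ is $(4^{1/q}\varphi,\alpha\varphi^q)$-stable up to $\rho$, with drift number
\[
\NN=4^{2/q}L\sup_{0<t\le\rho}\varphi(t)^{1-q}\int_t^{2\rho}\frac{\varphi(s)^{1+q}}{s^2}\,ds .
\]
For $q=1$ this is at most $32\kappa_1$, because $\varphi(s)/s$ is non-increasing. For $q<1$ we have $L\varphi(s)^2\le2\kappa_qs$ on $(0,2\rho]$, and integration gives $\NN\le4^{1+2/q}\kappa_q/(1-q)$. For small $c_q$, the claims follow from Theorem \ref{thm:main} and \eqref{eq:transfer}.
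\end{proof}

\begin{proof}[Proof of (b)]
Fix a smooth, odd, non-decreasing function $\chi$ with $\chi(s)=s$ for $|s|\le\frac12$ and $\chi(s)=1$ for $s\ge1$. All our examples have $u^0=0$ and $f=0$. We verify \eqref{eq:vsc} for all $u$ with $\|F(u)\|\le\rho$. Taking $u=u^0$ then shows that $u^0\in B$.

\emph{A family of operators.} Let $\sigma_0>0$, $\sigma_j:=2^{-j}\sigma_0$ and $0\le x_j^\dagger\le\sigma_j/2$ for $0\le j\le N$. For $u=(x,y)\in\R^{N+1}\times\R$ define
\begin{equation}\label{eq:family}
F(u):=\big(F_0(u),\dots,F_N(u),G(y)\big),\qquad F_j(u):=8\sigma_j^2\Big(2-\chi\Big(\frac y{\sigma_j}\Big)\Big)\chi\Big(\frac{x_j-x_j^\dagger}{\sigma_j}\Big),
\end{equation}
where $G$ is as in Section \ref{sec:motivation} and $\sup G\le\rho$. The only zero of $F$ is $\ud=(x^\dagger,0)$, and
\begin{equation}\label{eq:familybounds}
|F_j(u)|\ge8\sigma_j\min\{|x_j-x_j^\dagger|,\sigma_j/2\},\qquad\|F(0)\|\le16\sum_j\sigma_jx_j^\dagger .
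\end{equation}
Each $F_j$ depends only on $(x_j,y)$, and its second derivatives are bounded by an absolute constant. Moreover, $\partial_y^2F_j\ne0$ requires $\sigma_j/2<|y|<\sigma_j$, which holds for at most one $j$. Thus $F'$ is Lipschitz with an absolute constant $L_0\ge1$.

We may assume that $L=L_0$. Indeed, let $\lambda^2=L/L_0$, and let $(F,P)$ be an example of type $(q,\lambda\varphi,L_0,\rho)$. Then $(F(\lambda\,\cdot),\lambda^{-q}P(\lambda\,\cdot))$ is an example of type $(q,\varphi,L,\rho)$, and this rescaling preserves $\kappa_q$ and $\tau L$.

Suppose that $P$ is the sum of a function of $x$ and an even function of $y$. Then $y^k$ is a non-decreasing, $\tau$-Lipschitz function of the last component $p_y^k$ of $p^k$. Since $F_j\partial_yF_j\le0$ everywhere,
\begin{equation}\label{eq:py}
p_y^{k+1}-p_y^k=\sum_j|F_j\partial_yF_j|(u^k)-G(y^k)G'(y^k).
\end{equation}
The first non-zero $y^k$, if there is one, is therefore positive, and Lemma \ref{lem:trap} applies. From then on, both $y^k$ and $G(y^k)$ are bounded away from zero. No earlier iterate equals $\ud$, as the iteration would otherwise have become stationary. To obtain the two lower bounds in (b) for \eqref{eq:family}, it thus suffices to show that some $y^k$ is non-zero.

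\emph{Case 1: $q>1$.} Take $N=0$, $P(x,y)=2^q|y|^q$, and $\sigma_0$ so large that $4\sigma_0^2>\rho$ and $4\sigma_0\varphi(\rho)\ge\rho$. Take $x_0^\dagger>0$ so small that $\|F(0)\|\le\rho/2$. If $r:=\|F(u)\|\le\rho$, then \eqref{eq:familybounds} gives
\[
2|x_0-x_0^\dagger|\le\frac r{4\sigma_0}\le\frac{r\varphi(\rho)}\rho\le\varphi(r),
\]
which implies \eqref{eq:vsc}. By \eqref{eq:py} we have $p_y^1>0$. Since $|y|^q$ has derivative zero at the origin, $y^1>0$.

\emph{Case 2: $q\le1$, and $\varphi(t)^2>K_qt$ for some $t\le\rho$.} Here $K_q$ is a constant to be chosen. We use a one-dimensional example:
\[
\ud=a:=2^{-2-1/q}\varphi(t),\qquad F(u):=\frac t2\,\chi\Big(\frac{u-a}a\Big),\qquad P(u):=a^{q-1}|u| .
\]
We fix $K_q$ so large that $|F''|\le L_0$. Put $s:=|u-a|/a$ and $m:=\min\{s,1\}$. Then $|F(u)|\ge tm/4$, so that $\varphi(|F(u)|)^q\ge2a^qm^q$. Also $P(u)-P(a)\ge a^q(s-2m)$. The elementary inequality $s^q\le s-2m+2m^q$ now gives \eqref{eq:vsc}. We have $|F(0)|=t/2$ and $F'(0)=0$, so the iteration never moves. This settles $q<1$, with any $C_q>L_0K_q$.

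\emph{Case 3: $q=1$, and $\varphi(t)^2\le K_1t$ for all $t\le\rho$.} Put $\sigma_0:=\rho/\varphi(\rho)$ and, for all $j\ge0$,
\[
s_j:=\max\{t\in[0,\rho]:\varphi(t)\ge t/\sigma_j\},\qquad a_j:=\varphi(s_j)=s_j/\sigma_j .
\]
Then $s_0=\rho$, both sequences are non-increasing and tend to zero, and $a_j\le K_1\sigma_j$. On $(s_{j+1},s_j]$ we have $1/\sigma_j\le\varphi(t)/t<2/\sigma_j$. Writing $a_j=\sum_{i\ge j}(a_i-a_{i+1})$ and exchanging sums, we find
\[
\frac{\kappa_1}{L_0}\le4\sum_j\frac{s_j}{\sigma_j^2}=4\sum_j\frac{a_j}{\sigma_j}\le8\sum_j\frac{a_j-a_{j+1}}{\sigma_j}.
\]
Let $K:=\max\{32,2K_1\}$ and $x_j^\dagger:=(a_j-a_{j+1})/K\le\sigma_j/2$. If $C_1>16KL_0$, we can choose a finite $N$ such that
\begin{equation}\label{eq:large}
\sum_{j\le N}x_j^\dagger/\sigma_j>2 .
\end{equation}
We use \eqref{eq:family} with $P=\|\cdot\|_1$. By \eqref{eq:familybounds}, $\|F(0)\|\le16\sigma_0a_0/K\le\rho/2$.

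To verify \eqref{eq:vsc}, let $r:=\|F(u)\|\in(s_{i+1},s_i]$ and $m_j:=\min\{|x_j-x_j^\dagger|,x_j^\dagger\}$. Using \eqref{eq:familybounds} for $j\le i$ and $m_j\le x_j^\dagger$ for $j>i$, we get
\[
\sum_jm_j\le\frac r{4\sigma_i}+\frac{a_{i+1}}K\le\frac{\varphi(r)}2 .
\]
Hence $\|u\|_1-\|\ud\|_1\ge\|u-\ud\|_1-2\sum_jm_j\ge\|u-\ud\|-\varphi(r)$.

Finally, suppose that $y^k=0$ for all $k$, so that $|p_y^k|\le\alpha$ for all $k$. Consider an index $j$ with $x_j^\dagger>0$. As long as $x_j^k=0$, each step increases $p_j^k$ by $256\sigma_j^2x_j^\dagger$, and the $j$th term in \eqref{eq:py} equals $128\sigma_j(x_j^\dagger)^2$. The coordinate remains zero until $p_j^k>\alpha$, which takes at least $\alpha/(256\sigma_j^2x_j^\dagger)$ steps. Therefore
\[
\lim_{k\to\infty}p_y^k\ge\frac\alpha2\sum_{j\le N}\frac{x_j^\dagger}{\sigma_j}>\alpha
\]
by \eqref{eq:large}, a contradiction.
\end{proof}

\begin{remark}
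For $q=1$, every rate $t^\theta$ with $\frac12<\theta\le1$ is admissible once $\rho$ is small. The rate $c\sqrt t$ is not admissible for any $c,\rho,L>0$. A rate that behaves like $\sqrt t\,|\log t|^{-\nu}$ near zero is admissible for small $\rho$ exactly when $\nu>\frac12$.
\end{remark}

\subsection{Limitations of the analysis}
Our results are local. They concern deterministic noise, data in a Hilbert space and a discrepancy factor $\eta\ge6$. The sharpness in Theorem \ref{thm:sharp} refers to the class of all problems of a given type, and a particular operator may behave well beyond the threshold. We do not claim that a small drift number is necessary for every pair $(\varphi,\psi)$.

\section{Applications}\label{sec:apps}
In this section we fix $\eta=6$.

\subsection{Sparse and compressible solutions}
Let $X=\ell^2$, $u^0=0$ and $R=\alpha\|\cdot\|_1$ in \eqref{eq:J}, and let $0\ne\ud\in\ell^1$. Suppose that $0=\mu_0\le\mu_1\le\dots$ satisfy
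\begin{equation}\label{eq:mu}
\sum_{i\le n}|h_i|\le\tfrac14\|h\|_1+\mu_n\|F'(\ud)h\|\qquad\text{for all }h\in\ell^1,\ n\ge1 .
\end{equation}
We define the concave rate
\[
\varphi_0(t):=\inf_{n\ge0}\Big\{\mu_nt+\sum_{i>n}|\ud_i|\Big\}.
\]
Rates of this form are known for Tikhonov regularisation with the one-norm \cite{BFH,FG}, and our derivation of the linearised source condition follows those papers. If $\ud$ is finitely supported, then $\varphi_0(\delta)=O(\delta)$.

\begin{corollary}\label{cor:sparse}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:smooth} holds with $L>0$ on the ball of radius $C\|\ud\|_1$ around $\ud$, and that
\[
L\sum_n\mu_n|\ud_n|\le c .
\]
Let $\rho\ge2\|F(0)-f\|$, $\tau(M^2+L\rho)\le\frac14$ and $\alpha\tau\ge C\|\ud\|_1$. Then, for $0<\delta\le\rho/2$, Algorithm \ref{alg} stops and $\|u^{k_*}-\ud\|_1\le C\varphi_0(\delta)$.
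\item[(b)] Suppose that $F'$ is Lipschitz near $0$ and that $F'(u)$ is injective for all $u$ near $0$. Then there are weights $\omega_n\in(0,\infty)$, depending only on $F$, such that the assumptions on $F$ and $\ud$ in (a), including \eqref{eq:mu}, hold whenever $0<\sum_n\omega_n|\ud_n|\le1$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Put $W:=\sum_n\mu_n|\ud_n|$. For $\lambda>0$, the inequality $\varphi_0(t)>\lambda t$ implies $t\le\frac2\lambda\sum_{\mu_i>\lambda/2}|\ud_i|$, as one sees by testing the infimum with the indices $n$ that satisfy $\mu_n\le\lambda/2$. The layer-cake formula gives
\[
\int_0^\infty\frac{\varphi_0(t)^2}{t^2}\,dt\le4\int_0^\infty\sum_{\mu_i>\lambda/2}|\ud_i|\,d\lambda=8W .
\]
In particular, $\varphi_0(t)^2\le8Wt$. For $u=\ud+h\in\ell^1$ and every $n$ we have
\[
\|u\|_1-\|\ud\|_1\ge\|h\|_1-2\sum_{i\le n}|h_i|-2\sum_{i>n}|\ud_i| .
\]
By \eqref{eq:mu}, the left-hand side is therefore at least $\frac12\|h\|_1-2\varphi_0(\|F'(\ud)h\|)$. For $u$ in the given ball, the subadditivity of $\varphi_0$ and \eqref{eq:taylor} yield
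\[
\varphi_0(\|F'(\ud)h\|)\le\varphi_0(\|F(u)-f\|)+2\sqrt{LW}\,\|h\| .
\]
If $LW\le2^{-8}$, we conclude that
\begin{equation}\label{eq:l1}
\|h\|_1\le4\|u\|_1-4\|\ud\|_1+8\varphi_0(\|F(u)-f\|).
\end{equation}
This implies \eqref{eq:vsc} with $q=1$, $P=4\|\cdot\|_1$ and $\varphi=8\varphi_0\le8\|\ud\|_1$, and we have $\kappa_1\le512LW$. Taking $u=0$ in \eqref{eq:l1} shows that $\|\ud\|\le\varphi(\rho)$. Thus Theorem \ref{thm:sharp}(a) applies for small $c$ and large $C$. Inserting its bound on $P$ into \eqref{eq:l1} gives the error estimate in $\ell^1$.

(b) Let the assumptions hold on the ball of radius $r$ around $0$, with Lipschitz constant $L>0$. The set $Q:=\{u:\sum_nn|u_n|\le r/(C+2)\}$ is compact in $\ell^2$. Fix $n$ and $u\in Q$. The range of $F'(u)^*$ is dense, so each sign vector $\xi\in\{\pm1\}^n\times\{0\}$ lies within distance $\frac18$ of some $F'(u)^*a_\xi$. It then lies within distance $\frac14$ of $F'(v)^*a_\xi$ for all $v$ near $u$. This proves \eqref{eq:mu} at all such $v$, with the constant $\max_\xi\|a_\xi\|$. By compactness, one non-decreasing sequence $(\mu_n)$ serves for all of $Q$. Now take $\omega_n:=\max\{(C+2)n/r,\ L\mu_n/c\}$.
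\end{proof}

The iteration itself uses neither the weights $\omega_n$ nor the support of $\ud$.

\subsection{Electrical impedance tomography}
Let $\Omega\subset\R^d$, $d\ge3$, be a smooth bounded domain, and let $\Omega'\Subset\Omega$ be open. Let $(\phi_n)$ be an orthonormal basis of $H_0^s(\Omega')$, for an integer $s>d/2+2$. For small $u\in\ell^2$ we define the conductivity $\sigma(u):=1+\sum_nu_n\phi_n$, and we let $F(u)$ be the Dirichlet-to-Neumann map of $\Div(\sigma(u)\nabla\,\cdot)$. We regard it as a Hilbert--Schmidt operator from $H^s(\partial\Omega)$ to $H^{-1/2}(\partial\Omega)$.

\begin{corollary}
There are weights $\omega_n\in(0,\infty)$ such that the conclusion of Corollary \ref{cor:sparse}(a) holds for this operator whenever $0<\sum_n\omega_n|\ud_n|\le1$. The error is $O(\delta)$ if, in addition, $\ud$ is finitely supported.
\end{corollary}
\begin{proof}
The Dirichlet-to-Neumann map depends analytically on $\sigma\in L^\infty$ near $1$ \cite{Cal}, and the embedding of $H^s(\partial\Omega)$ into $H^{1/2}(\partial\Omega)$ is Hilbert--Schmidt. Hence $F'$ is Lipschitz near $0$.

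It remains to check injectivity. If $F'(u)h=0$, then $g:=\sum_nh_n\phi_n\in C_c^2(\Omega)$ satisfies, for all solutions $v_1,v_2$ of the conductivity equation,
\[
0=2\int_\Omega g\,\nabla v_1\cdot\nabla v_2=\int_\Omega\Div\big(\sigma\nabla(g/\sigma)\big)\,v_1v_2 .
\]
For positive $\sigma\in C^2(\overline\Omega)$ and $d\ge3$, the products $v_1v_2$ span a dense subspace of $L^1(\Omega)$, by the construction of Sylvester and Uhlmann \cite{SU}. Thus $g/\sigma$ is a compactly supported solution of the conductivity equation, and $g=0$. Corollary \ref{cor:sparse}(b) applies.
\end{proof}

We do not quantify the weights. Since the problem is severely ill-posed, they should be expected to grow very quickly.

\subsection{Autoconvolution with total variation}
Autoconvolution \cite{GH} is the blind deconvolution problem in which signal and kernel coincide:
\[
F(u)(x):=(u*u)(x)=\int_0^xu(s)u(x-s)\,ds,\qquad x\in(0,1),\qquad Y=L^2(0,1).
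\]
Condition \eqref{eq:tcc} fails in every ball of $L^2$ or $L^{4/3}$. Indeed, for $h_n(x)=\epsilon\sin(nx)$ we have $\|u*h_n\|_2\to0$, whereas $\|h_n*h_n\|_2$ has a positive limit.

Let $\mathrm{TV}(v)$ denote the total variation on $(-\infty,1)$ of the extension of $v$ by zero. We run the iteration in $L^2(0,1)$, using \eqref{eq:J} with $u^0\equiv1$ and $R(u)=\alpha\mathrm{TV}(u-1)$. No source condition is imposed.

\begin{corollary}
There are absolute constants $c,C>0$ such that the following holds. Let $0<m:=\mathrm{TV}(\ud-1)\le c$, $\tau\le1/72$, $\alpha\tau\ge m$ and $0<\delta\le\frac12$. Then Algorithm \ref{alg} stops, and
\[
\|u^{k_*}-\ud\|_{4/3}\le C\sqrt{m\delta},\qquad\mathrm{TV}(u^{k_*}-1)\le Cm .
\]
\end{corollary}
\begin{proof}
We apply Theorem \ref{thm:main} in $X=L^{4/3}(0,1)$, with $J=\infty$ outside $L^2$. This leaves the iterates unchanged, and $J$ is $1/\tau$-strongly convex because $\|\cdot\|_{4/3}\le\|\cdot\|_2$. Let $\rho=1$, let $B$ have radius $\frac12$, and let $m\le\frac18$. By Young's inequality, \eqref{eq:smooth} holds with $L=2$ and $M=4$, and $\|F(u^0)-f\|\le\frac12$.

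Take $\psi\equiv J(\ud)\le\frac32\alpha m$. If $J(u)\le2J(\ud)$, then $\mathrm{TV}(u-1)\le3m$. Put $h:=u-\ud$ and $H(x):=\int_0^xh$. Integration by parts gives $\|v*h\|_2\le\mathrm{TV}(v)\|H\|_2$. Since
\[
F(u)-f=2H+(u+\ud-2)*h ,
\]
we obtain $\|F(u)-f\|_2\ge(2-4m)\|H\|_2\ge\|H\|_2$. By \eqref{eq:gn}, $\ud$ is $(\varphi,\psi)$-stable with $\varphi(t)=\sqrt{4C_{\mathrm{GN}}mt}$. The drift number is at most $16C_{\mathrm{GN}}m$. For small $c$, all assumptions of Theorem \ref{thm:main} hold, and its two estimates give the claims.
\end{proof}

The order $\sqrt{m\delta}$ cannot be improved uniformly on $\{\mathrm{TV}(u-1)\le m\}$, by any method. To see this, take $h=\frac m4(\mathbf 1_{(0,\epsilon)}-\mathbf 1_{(\epsilon,2\epsilon)})$. The data of $1$ and $1+h$ differ by $O(m\epsilon^{3/2})$, while $\|h\|_{4/3}$ is of order $m\epsilon^{3/4}$.

\section{Conclusions \& Outlook}\label{sec:conclusions}
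For operators with a Lipschitz derivative and problems with a small drift number, the early-stopped linearised Bregman iteration inherits the error estimates of variational regularisation, without a cone condition. For variational source conditions, we have located the worst-case limit of this principle up to constants. In particular, linear growth, as produced by the one-norm, can replace the cone condition, whereas quadratic growth in general cannot.

Several questions remain. It would be useful to treat white noise, as well as Kaczmarz and stochastic variants. Blind deconvolution and parallel magnetic resonance imaging, started far from the solution as in \cite{BBES}, need a separate argument for the coarsest scales. One may also ask which structure of the forward operator makes the drifts from different scales cancel.

\appendix
\section{Mathematical preliminaries}
A function $J$ is \emph{$1/\tau$-strongly convex} if, for all $u,v$ and $\theta\in(0,1)$,
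\[
J(\theta u+(1-\theta)v)+\frac{\theta(1-\theta)}{2\tau}\|u-v\|^2\le\theta J(u)+(1-\theta)J(v).
\]
Let $J$ also be proper and lower semi-continuous on a Banach space $X$. Then $J-\langle p,\cdot\rangle$ has a unique minimiser $u(p)$ for every $p\in X^*$, and
\begin{equation}\label{eq:strong}
\|u(p)-u(p')\|^2\le\tau\langle p-p',u(p)-u(p')\rangle ;
\end{equation}
see \cite[Section 3.5]{Zal}. In particular, $p\mapsto u(p)$ is $\tau$-Lipschitz. The function $\mathcal D$ of Section \ref{sec:main} is convex and differentiable with $\nabla\mathcal D(p)=u(p)-\ud$, and
\begin{equation}\label{eq:descent}
\mathcal D(p)\ge\frac{\|u(p)-\ud\|^2}{2\tau},\qquad\mathcal D(p')\le\mathcal D(p)+\langle p'-p,u(p)-\ud\rangle+\frac\tau2\|p'-p\|^2 .
\end{equation}

For a proper convex function $g$ on $X$ with conjugate $g^*$, a bounded linear operator $A:X\to Y$ and $\lambda>0$, Fenchel--Rockafellar duality \cite[Section 2.8]{Zal} states that
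\begin{equation}\label{eq:duality}
\inf_{h\in X}\{g(h)+\lambda\|Ah\|\}=\max_{\|a\|\le\lambda}\,-g^*(A^*a).
\end{equation}

Assumption \eqref{eq:smooth} implies the Taylor estimate
\begin{equation}\label{eq:taylor}
\|F(v)-F(u)-F'(u)(v-u)\|\le\frac L2\|v-u\|^2\qquad\text{for }u,v\in B .
\end{equation}

Finally, the Gagliardo--Nirenberg inequality \cite{Nir} on $(0,1)$ gives $\|H'\|_{4/3}^2\le C\|H\|_2\|H\|_{W^{2,1}}$. By smooth approximation of functions of bounded variation, there is an absolute constant $C_{\mathrm{GN}}$ such that
\begin{equation}\label{eq:gn}
\|h\|_{4/3}^2\le C_{\mathrm{GN}}\,\mathrm{TV}(h)\,\|H\|_2,\qquad H(x)=\int_0^xh(s)\,ds .
\end{equation}

\end{document}
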